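# A Short Proof of Local Linear Convergence for Robust Noisy Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Zhou, Dong and Kong (2026) that gradient descent on the Huber loss converges locally at a linear rate for inductive matrix completion, from $O(rn\log d)$ entries whose noise has only two moments. The theorem is false as printed. We prove a corrected version with the same algorithm, the same order of sample size and the same error rate $\sigma\sqrt{rn\log d/p}$, and we explain the corrections by counterexamples. The proof uses the matrix Bernstein inequality and one entrywise comparison. It needs no covering argument, Hessian, projection or leave-one-out sequence. It also determines the radius of contraction, up to a factor $\sqrt{\log d}$ in the worst case.

## 1 Introduction

Inductive matrix completion (IMC) estimates a large matrix $L^*=X_LM^*X_R^\top$ from a few entries. The feature matrices $X_L,X_R$ are known, and the core $M^*$ has rank $r$ [Jain and Dhillon, 2013; Xu et al., 2013]. The number of entries needed should then depend on the number $n$ of features and only weakly on the ambient dimension $d$.

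Zhou, Dong and Kong [2026], cited below as ZDK, treat heavy-tailed noise by running gradient descent on a factorized Huber loss. Their main result (Theorem 3.6, with Corollary 3.8) asserts geometric convergence to a statistical floor from a sufficiently small neighborhood of the truth. The proof rests on a restricted isometry property for all matrices of rank $2r$. That property fails at the stated sample size: with identity features, any unobserved entry gives a rank-one matrix in the kernel of the sampling operator.

Table 1: Analyses of gradient descent. Sample sizes omit logarithms, rank, incoherence and conditioning.

| Work | Loss and noise | Samples | Control of the iterates |
|---|---|---|---|
| Zhang et al. [2018], Theorem 5.4 | squared, noiseless | $n$ | ball of relative radius $1/n$ |
| Yang and Ma [2026] | squared, sub-Gaussian | $n$ | projection at each step |
| Wang and Fan [2025], no features | Huber, two moments | $d$ | leave-one-out sequences |
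| ZDK | Huber, two moments | $n$ stated, $n^2$ used | two covering arguments |
| Theorem 3.6 below | Huber, two moments | $n$ | ball of nearly sharp radius |

This leaves three questions. **(i)** Which form of the theorem is true? **(ii)** How little is needed to prove it? **(iii)** When does spectral initialization reach the neighborhood?

### 1.1 Our Contributions

**(i)** Theorem 3.6 makes the neighborhood and the admissible Huber thresholds explicit. Section 4 refutes the printed statement and shows that the neighborhood cannot be dimension-free.

**(ii)** The proof, in Appendices A, B and D, treats an entry with large noise as unobserved. Every concentration bound then concerns a fixed random matrix that does not depend on the iterate. The only external result used is the matrix Bernstein inequality.

**(iii)** For bounded rank, incoherence and condition number, spectral initialization reaches the neighborhood from $O(n^{3/2}\log d)$ entries (Corollary 3.9). We do not prove this from $O(n\log d)$ entries.

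### 1.2 Related Work

The closest predecessor is Theorem 5.4 of Zhang et al. [2018]. For noiseless least squares, it shows that no projection is needed inside a ball that shrinks with $n$. Shrinking balls also appear in Riemannian matrix completion [Wei et al., 2016; Cai et al., 2026, Theorem 4.1]. Yang and Ma [2026] obtain a dimension-free radius by projecting, and leave the unprojected case open. Wang and Fan [2025] follow the unprojected Huber iterates from the spectral start when there are no features. Our theorem implies neither of these last two results.

Several ingredients are borrowed. Concentration on the tangent space comes from Candès and Recht [2009] and Recht [2011], and was adapted to IMC by Xu et al. [2013]. Zilber and Nadler [2022] applied Bernstein's inequality on the whole core space. The curvature and smoothness scheme, and the algebra of Lemma B.3, follow Tu et al. [2016] and Zheng and Lafferty [2016]. Keeping only entries with small noise is standard in Huber regression [Sun et al., 2020], and our weights $w_k$ occur as integrals in ZDK.

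The step we add is the comparison (D.2). It joins these ingredients without any entrywise bound on the second-order part of the error.

### 1.3 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$ for the Frobenius norm, spectral norm, largest row norm and largest absolute entry. The compact SVD of the core is $M^*=\bar U\Sigma\bar V^\top$, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$ and $\kappa=\sigma_1^*/\sigma_r^*$. Put
$$d=\max(d_1,d_2)\ge2,\quad n=\max(n_1,n_2),\quad N=d_1d_2,\quad s=r(n_1+n_2),\quad \ell=\log d .$$
Unless stated otherwise, constants $c,C$ depend only on the penalty weight $\lambda$.

## 2 Problem Formalization and Algorithm

The matrices $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns, and rows $x_i^\top$ and $y_j^\top$. For an index $k=(i,j)$ and $M\in\mathbb R^{n_1\times n_2}$, set
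$$A_k=x_iy_j^\top,\qquad M[k]=\langle A_k,M\rangle .$$
We observe $Y_k=M^*[k]+\xi_k$ for $k$ in a random set $\Omega$ of density $p$.

Let $\psi(x)=\operatorname{sign}(x)\min(|x|,\tau)$, and let $\rho_\tau(x)=\int_0^x\psi$ be the Huber loss. For $\lambda>0$, $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$, the objective is
$$f(U,V)=\frac1{2p}\sum_{k\in\Omega}\rho_\tau\big((UV^\top)[k]-Y_k\big)+\frac\lambda8\|U^\top U-V^\top V\|_F^2 .$$

**Algorithm 1 (RGDIMC, from ZDK).**

- *Phase 1.* Compute the rank-$r$ truncated SVD $\bar U_0\Sigma_0\bar V_0^\top$ of $M_0=p^{-1}\sum_{k\in\Omega}\psi(Y_k)A_k$. Set $U_0=\bar U_0\Sigma_0^{1/2}$ and $V_0=\bar V_0\Sigma_0^{1/2}$.
- *Phase 2.* Iterate $(U_{t+1},V_{t+1})=(U_t,V_t)-\eta\nabla f(U_t,V_t)$.

## 3 Theoretical Analysis

The following assumptions hold throughout.

**Assumption 3.1 (Bernoulli sampling).** Each index belongs to $\Omega$ with probability $p$, independently of the other indices and of the noise. We write $m=pN$.

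**Assumption 3.2 (Heavy-tailed noise).** The $\xi_k$ are independent, with $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2\le\sigma^2$.

**Assumption 3.3 (Incoherence).** For some $\mu,\mu_1\ge1$,
$$\|X_L\bar U\|_{2,\infty}^2\le\frac{\mu r}{d_1},\quad \|X_R\bar V\|_{2,\infty}^2\le\frac{\mu r}{d_2},\quad \|X_L\|_{2,\infty}^2\le\frac{\mu_1n_1}{d_1},\quad \|X_R\|_{2,\infty}^2\le\frac{\mu_1n_2}{d_2}.$$

ZDK's incoherence assumption, with parameters $\mu_0$ and $\mu_1$, implies this one with $\mu=\kappa\mu_0$. Define
$$\nu_0=\frac{\mu\mu_1s}{N},\qquad \nu_1=\frac{\mu_1^2n_1n_2}{N},\qquad K=1+\frac{\nu_1\ell}{p}.$$

**Theorem 3.4 (Initialization Guarantee).** *If $\tau\ge2\|L^*\|_\infty$, then with probability at least $1-d^{-10}$,*
$$\|U_0V_0^\top-M^*\|_2\le C\beta,\qquad \beta=\sqrt{\frac{(\nu_0\sigma_1^{*2}+n\sigma^2)\ell}{p}}+\frac{\sigma^2\sqrt N}{\tau}+\frac{\tau\sqrt{\nu_1}\,\ell}{p}.$$

**Definition 3.5 (Distance, radius and noise level).** With $U^*=\bar U\Sigma^{1/2}$ and $V^*=\bar V\Sigma^{1/2}$, let
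$$D_t^2=\min_{O^\top O=I_r}\big(\|U_t-U^*O\|_F^2+\|V_t-V^*O\|_F^2\big).$$
For a small constant $c_0$, put
$$R=c_0\min\Big\{\frac{\sigma_r^*}{\sqrt K},\frac{\tau}{\sqrt{\nu_0}}\Big\},\qquad \varepsilon=\sigma\sqrt{\frac{s\ell}{p}}+\frac{\sigma^2\sqrt N}{\tau}+\frac{\tau\sqrt{\nu_0}\,\ell}{p}.$$
Let $\Pi$ be the orthogonal projection onto the tangent space $\mathcal T=\{U^*F_V^\top+F_UV^{*\top}\}$, where $F_U,F_V$ are arbitrary. Set
$$W=\frac1p\sum_{k\in\Omega}\psi(\xi_k)A_k,\qquad \zeta=\|\Pi W\|_F .$$

**Theorem 3.6 (Local Linear Convergence).** *Let $\alpha=\min(1,\lambda)/16$. There are constants $c_0,C_0>0$ with the following property. Suppose that*
$$p\ge\frac{C_0\,\mu\mu_1\,r(n_1+n_2)\log d}{d_1d_2},\tag{1}$$
$$C_0\varepsilon\le R\qquad\text{and}\qquad C_0\tau\sqrt{\nu_1}\,\ell/p\le\sigma_r^*.\tag{2}$$
*Then, with probability at least $1-5d^{-10}$, for every start with $\sqrt{\sigma_r^*}\,D_0\le R$, every $0<\eta\le c_0/\sigma_1^*$ and every $t\ge0$, Phase 2 satisfies*
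$$D_{t+1}^2\le\rho D_t^2+\mathcal C_{\rm stat},\qquad \rho=1-\frac{\alpha\eta\sigma_r^*}{2},\qquad \mathcal C_{\rm stat}=\frac{\eta\zeta^2}{2\alpha}\le C\eta\varepsilon^2.\tag{3}$$
*In particular, $\mathcal C_{\rm stat}\le C\eta\sigma^2r(n_1+n_2)\log d/p$ whenever*
$$\sigma\sqrt{m/(s\ell)}\le\tau\le\sigma\sqrt{m/(\mu\mu_1\ell)}.\tag{4}$$
*If $\sigma=0$, condition (2) is unnecessary and $\mathcal C_{\rm stat}=0$.*

**Remark 3.7 (Comparison with the printed statement).**

(a) *Sample size.* When $\mu\le\mu_1$, ZDK's sampling condition implies (1). Their Lemma B.2 uses $\mu\le\mu_1$ without stating it.

(b) *Neighborhood.* ZDK assume that their initialization bound places the start in a sufficiently small neighborhood, but give no radius. Their Appendix D.1 uses $\|UV^\top-M^*\|_2\le\tau/(2\sqrt{\nu_1})$ and a sample size quadratic in $n$. At that sample size, $K=O(1)$.

(c) *Noise.* In Frobenius norm, their initialization bound contains $(\sigma+\tau)\sqrt{s\ell/p}$. If this is a small multiple of $R$, then all of (2) follows except the bound on $\sigma^2\sqrt N/\tau$. That term is the truncation bias, which they omit. Their threshold $C_\tau(\|L^*\|_\infty+\sigma\sqrt{dp})$ is covered whenever it satisfies (2). Section 4.1 shows that it can otherwise fail.

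(d) *Recursion.* They print $1-\rho\asymp\eta\sigma_r^{*2}$ and $\mathcal C_{\rm stat}\asymp\eta^2\sigma_1^*\sigma^2s\ell/p$. Under (4), these agree with ours at $\sigma_r^*=1$ and $\eta\asymp1/\sigma_1^*$. Neither formula holds in general (Section 4.3).

**Corollary 3.8 (Estimation Error).** *On the event of Theorem 3.6, the matrices $L_t=X_LU_tV_t^\top X_R^\top$ satisfy*
$$\|L_t-L^*\|_F=\|U_tV_t^\top-M^*\|_F\le2\sqrt{\sigma_1^*}\,\rho^{t/2}D_0+2\sqrt\kappa\,\zeta/\alpha .$$
*Under (4), the last term is at most $C\sigma\sqrt{\kappa r(n_1+n_2)\log d/p}$. For any $\tau\ge\sigma\sqrt{m/s}$, it is $O_p\big(\sigma\sqrt{\kappa r(n_1+n_2)/p}\big)$.*

These are the rates in ZDK's corollary and abstract, where the condition number is suppressed.

**Corollary 3.9 (Both Phases).** *Let $r,\kappa,\mu,\mu_1$ be bounded, and allow constants to depend on them. Suppose that*
$$m\ge Cn^{3/2}\ell,\qquad \sigma\le\sigma_r^*/\sqrt N,\qquad \tau=\sigma_r^*\sqrt{p/(n\ell)},\qquad 0<\eta\le c_0/\sigma_1^*.$$
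*Then Algorithm 1 satisfies (3) with probability at least $1-6d^{-10}$. On that event its limiting error is at most $C\zeta$, where $\mathbb E\zeta^2\le C\sigma^2n\ell/p$.*

**Proof Sketch.** The error $UV^\top-M^*$ is a tangent matrix $T$ plus a second-order term $Q$. The Huber gradient is a weighted least-squares gradient plus a term involving the fixed matrix $W$. At an entry with small noise, either $Q$ dominates $T$, or the weight is bounded below. A lower sampling bound is therefore needed only on $\mathcal T$. For $Q$, a crude upper bound suffices.

## 4 Counterexamples

We use two elementary facts. First, if the iterates stay in a fixed ball and $\eta$ is small enough, the descent lemma shows that all their limit points are stationary. Second, when $r=1$, every stationary point has $\|U\|_2=\|V\|_2$, as one sees by differentiating along $(e^tU,e^{-t}V)$. Such a point is therefore stationary for the Huber term alone.

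### 4.1 The printed theorem fails from every start

Let $q$ be a large power of 2. Take $d_1=d_2=q^5$, $n_1=q^4$, $n_2=r=1$, $p=1/d$ and $X_R=\mathbf 1/\sqrt d$. Fix any $\tau\in[1,\sqrt q]$ and put $b=4\tau$.

Choose disjoint row sets $I_1,I_2,I_3$ of sizes $q$, $d/4$ and $d/2$. The first column $z$ of $X_L$ is a unit vector that equals $1/(4b\sqrt d)$ on $I_2$, is constant on $I_1$, and vanishes elsewhere. The other columns are normalized Hadamard vectors supported on $I_3$. Let $M^*=de_2$, so that $\sigma_r^*=d$ and $\mu=\mu_1=2$.

In the rows $I_2$, the noise equals $b$ with probability $1/(1+b^2)$ and $-1/b$ otherwise. Elsewhere it is zero. It is centered, with $\sigma=1$.

The derivative of the Huber term with respect to the first coordinate $M_1$ of $M=UV^\top$ is a positive multiple of
$$g=\sum_{(i,j)\in\Omega}\sqrt d\,z_i\,\psi\big(M_1z_i/\sqrt d-\xi_{ij}\big).$$
Suppose $|M_1|\le d$. On $I_2$, the value of $\psi$ is at least $3/(4b)$ if $\xi_{ij}=-1/b$, and at least $-b/4$ otherwise. This lower bound does not involve $M_1$. Its mean is at least $1/(4b)$ and its second moment is at most 1.

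By Chebyshev's inequality, with probability tending to one, these lower bounds sum to at least $d/(32b)$ over the observed entries, and the rows $I_1$ contain at most $2q$ observations. Then
$$g\ge\frac{d}{128b^2}-2q\tau\sqrt{d/q}\ge\frac{q^4}{2048}-2q^{7/2}>0 .$$
Thus **$f$ has no stationary point with $\|UV^\top-M^*\|_F<\sigma_r^*$.** Yet ZDK's sampling conditions hold, their threshold is a constant here, and their claimed error is $O(\sigma_r^*\sqrt{\ell/q})=o(\sigma_r^*)$. Taking $\tau>\sqrt q$ would make their initialization bound exceed $\sigma_r^*$.

With $\tau=\sqrt{q/\ell}$, the example also shows that $C_0\varepsilon\le R$ cannot be weakened to $\varepsilon=o(\sigma_r^*)$.

### 4.2 The radius is nearly sharp

Take $X_L=X_R=I_n$, $U^*=V^*=\mathbf 1/\sqrt n$, no noise, and $p\ge C\ell/n$, with $n\to\infty$. Then $R\asymp\min\{\sqrt{p/\ell},\tau\sqrt n\}$. With high probability, every row and column contains at most $2pn$ observations.

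Let $H=(U-U^*,V-V^*)$ and $D=\|H\|_F$. Contraction by $1-c\eta$ for all small $\eta$ requires $2\langle\nabla f,H\rangle\ge cD^2$. Put $U=U^*-he_1$ with $0<h=o(1)$. In both cases below, the penalty contributes $O(h^2/n+D^4)=o(D^2)$ to $\langle\nabla f,H\rangle$.

- Suppose $h\gg\tau\sqrt n$, and take $V=V^*$. Only row 1 has nonzero residuals, so the Huber term contributes at most $\tau h\sqrt n=o(D^2)$.
- Suppose $h\gg\sqrt p$. Obtain $V$ from $V^*$ by zeroing the coordinates $j$ with $(1,j)\in\Omega$. At most $(2pn)^2$ observed residuals are nonzero. Each equals $-1/n$ and has derivative $-U_i/\sqrt n\ge-1/n$ along $H$. The Huber term contributes at most $2p=o(D^2)$.

So neither term in $R$ can be enlarged by more than $O(\sqrt{\log d})$ in general.

### 4.3 The remaining corrections

**The parameter $\mu$.** Take identity features, $M^*=e_1e_1^\top$ and no noise, so that $\mu_1=1$. With probability $1-p$, the entry $(1,1)$ is unobserved and every $(te_1,te_1)$ minimizes $f$. Hence (1) cannot involve $\mu_1$ alone.

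**The power of $\eta$.** The printed recursion gives $\limsup_tD_t^2=O(\eta)$. Letting $\eta\to0$ would make the truth stationary. By (D.1), this is false whenever $\zeta\ne0$.

**The power of $\sigma_r^*$.** Multiplying $M^*,\xi,\tau$ by $a$ and dividing $\eta$ by $a$ only rescales the iterates. This preserves $\eta\sigma_r^*$ but changes $\eta\sigma_r^{*2}$.

**The upper limit in (4).** Take $d_1=d_2$, $n_1=n_2=p=1$, constant features, $L^*=\mathbf 1\mathbf 1^\top$ and $\tau\ge1$. For $\delta\le1/2$ and $\sigma\le\sqrt\delta/(2d)$, let $\xi_k=\pm\sigma d/\sqrt\delta$ with probability $\delta/(2N)$ each, and $\xi_k=0$ otherwise. With probability at least $\delta/2$, exactly one $\xi_k$ is nonzero. The Huber estimate is then the least-squares estimate, with error $\sigma/\sqrt\delta$. So for large thresholds the error $O(\sigma\sqrt\ell)$ cannot hold with probability $1-d^{-c}$.

## 5 Conclusion

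Local linear convergence of RGDIMC follows from concentration of five fixed random sums and a short deterministic argument. The sample size is linear in the number of features, and the noise may be asymmetric and heteroskedastic.

**Limitations and Future Work.** At sample size (1), the radius shrinks with $n$, and (2) requires the statistical error to lie inside it. We have not shown that the part $\varepsilon\lesssim\sigma_r^*/\sqrt K$ of that requirement is necessary, or that the exponent $3/2$ in Corollary 3.9 is optimal. If $\mu\mu_1>s$, the interval (4) is empty. Taking $\tau$ at its lower endpoint then costs a factor $\sqrt{\mu\mu_1/s}$ in the high-probability error bound. The $O_p$ bound has no such factor.

# Appendix

## A Notation and Technical Definitions

Orthonormality of the features gives
$$\sum_kM[k]^2=\|M\|_F^2,\qquad \Big\|\sum_kc_kA_k\Big\|_F^2\le\sum_kc_k^2,\qquad \sum_kA_kA_k^\top=n_2I,\qquad \sum_kA_k^\top A_k=n_1I.\tag{A.1}$$
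In particular, $\sum_k\|\Pi A_k\|_F^2=\dim\mathcal T\le s$. Since $\Pi M=\bar U\bar U^\top M+(I-\bar U\bar U^\top)M\bar V\bar V^\top$, Assumption 3.3 gives
$$\|A_k\|_F^2\le\nu_1,\qquad \|\Pi A_k\|_F^2\le\|\bar U^\top x_i\|_2^2\|y_j\|_2^2+\|x_i\|_2^2\|\bar V^\top y_j\|_2^2\le\nu_0.\tag{A.2}$$
For an index set $\Gamma$, write $\|M\|_\Gamma^2=p^{-1}\sum_{k\in\Gamma}M[k]^2$. Let $\Omega'=\{k\in\Omega:|\xi_k|\le\tau/2\}$.

Given stacked factors $Z=(U;V)$, replace $Z^*=(U^*;V^*)$ by its nearest rotation. This changes neither $M^*$ nor $\mathcal T$. Put
$$H=Z-Z^*,\qquad D=\|H\|_F,\qquad J=\operatorname{diag}(I_{n_1},-I_{n_2}),\qquad \mathcal B(Z,F)=UF_V^\top+F_UV^\top .$$
The error and the imbalance split into linear and quadratic parts:
$$\Delta:=UV^\top-M^*=T+Q,\qquad T=\mathcal B(Z^*,H)\in\mathcal T,\qquad Q=H_UH_V^\top,$$
$$Z^\top JZ=S+P,\qquad S=Z^{*\top}JH+H^\top JZ^*,\qquad P=H^\top JH.$$
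The nuclear norm of $Q$ is at most $D^2/2$, and $\|P\|_F\le D^2$.

## B Technical Lemmas

**Lemma B.1 (Matrix Bernstein; Tropp, 2012, Theorem 1.6).** *Let $X_k$ be independent centered $q_1\times q_2$ matrices with $\|X_k\|_2\le b$. Suppose that $\sum\mathbb EX_kX_k^\top$ and $\sum\mathbb EX_k^\top X_k$ have norm at most $v$. Then*
$$\mathbb P\Big(\Big\|\sum X_k\Big\|_2\ge t\Big)\le(q_1+q_2)\exp\Big(\frac{-t^2}{2v+2bt/3}\Big).$$

Centering at most doubles $b$ and does not increase $v$. So for uncentered summands with $q_1,q_2\le d^2$, the sum lies within $C(\sqrt{v\ell}+b\ell)$ of its mean with probability at least $1-d^{-10}$.

**Lemma B.2 (Sampling and Noise).** *Assume (1) and $\tau\ge4\sigma$. With probability at least $1-5d^{-10}$, for all $M$ and all $T\in\mathcal T$,*
$$\|M\|_\Omega^2\le CK\|M\|_F^2,\qquad \|T\|_\Omega^2\le2\|T\|_F^2,\qquad \|T\|_{\Omega'}^2\ge\tfrac12\|T\|_F^2,\tag{B.1}$$
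$$\zeta\le C\varepsilon,\qquad \|W\|_2\le C\big(\varepsilon+\tau\sqrt{\nu_1}\,\ell/p\big).\tag{B.2}$$
*Moreover, $\mathbb E\zeta^2\le\sigma^2s/p+\sigma^4N/\tau^2$.*

*Proof.* Let vectors $a_k$ satisfy $\sum a_ka_k^\top=I$ and $\|a_k\|_2^2\le\nu$. For $\Gamma=\Omega$ or $\Omega'$, Lemma B.1 applies to $p^{-1}\sum_{k\in\Gamma}a_ka_k^\top$ with $b=v=\nu/p$. For $\Omega$ the mean is $I$. For $\Omega'$ the mean is at least $\frac34I$, by Chebyshev's inequality.

Taking $a_k=A_k$, viewed as a vector, gives the first bound in (B.1). Taking $a_k=\Pi A_k$ in the space $\mathcal T$ gives the other two, because (1) makes the deviation at most $1/4$.

Next, $|\psi(x)-x|\le x^2/\tau$, so $|\mathbb E\psi(\xi_k)|\le\sigma^2/\tau$. By (A.1), $\|\mathbb EW\|_F\le\sigma^2\sqrt N/\tau$. Apply Lemma B.1 twice more:

- to the vector $\Pi W$, with $b=\tau\sqrt{\nu_0}/p$ and $v=\sigma^2s/p$;
- to the matrix $W$, with $b=\tau\sqrt{\nu_1}/p$ and $v=\sigma^2n/p$.

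This proves (B.2). The bound on $\mathbb E\zeta^2$ is the variance plus the squared bias. ∎

**Lemma B.3 (Alignment).** $\|T\|_F^2+\frac18\|S\|_F^2\ge\sigma_r^*D^2$.

*Proof.* Let $G_U=U^{*\top}H_U$ and $G_V=V^{*\top}H_V$. Optimality of the rotation makes $G_U+G_V=Z^{*\top}H$ symmetric. The symmetric part of $G_U-G_V$ is $S/2$. Hence
$$4\operatorname{tr}(G_UG_V)=\operatorname{tr}\big[(G_U+G_V)^2\big]-\operatorname{tr}\big[(G_U-G_V)^2\big]\ge-\tfrac14\|S\|_F^2 .$$
Now $\|T\|_F^2=\|U^*H_V^\top\|_F^2+\|H_UV^{*\top}\|_F^2+2\operatorname{tr}(G_UG_V)$, and the first two terms sum to at least $\sigma_r^*D^2$. ∎

## C Proof of Theorem 3.4

Since $|L_k^*|\le\tau/2$, we have $|\psi(Y_k)-Y_k|\le(|\xi_k|-\tau/2)_+\le\xi_k^2/\tau$. By (A.1), $\|\mathbb EM_0-M^*\|_F\le\sigma^2\sqrt N/\tau$.

Each row of $L^*$ has squared norm at most $\mu r\sigma_1^{*2}/d_1$. Therefore $\sum_jL_{ij}^{*2}\|y_j\|_2^2\le\nu_0\sigma_1^{*2}$, and similarly for columns. Also $\mathbb E\psi(Y_k)^2\le L_k^{*2}+\sigma^2$. So Lemma B.1 applies to $M_0$ with
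$$b=\tau\sqrt{\nu_1}/p,\qquad v=(\nu_0\sigma_1^{*2}+n\sigma^2)/p,$$
and gives $\|M_0-M^*\|_2\le C\beta$. Passing to the best rank-$r$ approximation at most doubles this error. ∎

## D Proof of Theorem 3.6

The constants $C$ below do not depend on $c_0$ or $C_0$. We take $c_0\le1/4$ small and $C_0$ large. Since $N\nu_0\ge1$, condition (2) gives $\tau^2\ge C_0\sigma^2$, so Lemma B.2 applies. On its event, (2) yields
$$\zeta\le\alpha R,\qquad \|W\|_2\le\alpha\sigma_r^* .$$
If $\sigma=0$, these facts hold without (2). The rest of the proof is deterministic.

Fix $Z$ with $\sqrt{\sigma_r^*}\,D\le R$, so that $KD^2\le c_0^2\sigma_r^*$. Define $w_k\in[0,1]$ by
$$\psi(\Delta[k]-\xi_k)=w_k\Delta[k]-\psi(\xi_k),$$
with $w_k=1$ if $\Delta[k]=0$. This is possible because $\psi$ is odd, nondecreasing and 1-Lipschitz. Put $\langle M,M'\rangle_w=p^{-1}\sum_{k\in\Omega}w_kM[k]M'[k]$, so that $\|\cdot\|_w\le\|\cdot\|_\Omega$. Differentiating $f$ in a direction $F$ gives
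$$2\langle\nabla f(Z),F\rangle=\langle T+Q,\mathcal B(Z,F)\rangle_w+\frac\lambda2\langle S+P,\,Z^\top JF+F^\top JZ\rangle-\langle W,\mathcal B(Z,F)\rangle.\tag{D.1}$$

### D.1 Local Curvature

Let $\theta=\min(1,R/\|T\|_F)$, with $\theta=1$ if $T=0$. For every $k\in\Omega'$,
$$w_kT[k]^2+Q[k]^2\ge\theta\,T[k]^2.\tag{D.2}$$
This is clear if $|Q[k]|\ge|T[k]|$. Otherwise $|\Delta[k]|\le2|T[k]|\le2\sqrt{\nu_0}\|T\|_F$, by (A.2). Since $\psi$ has slope 1 within distance $\tau/2$ of $-\xi_k$, we then have $w_k\ge\min\{1,\tau/(2|\Delta[k]|)\}\ge\theta$.

Summing (D.2) over $\Omega'$ and using (B.1) gives
$$\mathcal E^2:=2\|T\|_w^2+2\|Q\|_\Omega^2+\|S\|_F^2\ \ge\ \|T\|_F\min(\|T\|_F,R)+\|S\|_F^2 .$$
It follows that
$$\sigma_r^*D^2\le\mathcal E^2,\qquad \zeta\|T\|_F\le\alpha\mathcal E^2+\frac{\zeta^2}{4\alpha}.\tag{D.3}$$
Indeed, if $\|T\|_F\le R$, use Lemma B.3 and the AM–GM inequality. If $\|T\|_F>R$, use $\mathcal E^2\ge R\|T\|_F\ge R^2$ and $\zeta\le\alpha R$.

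Now take $F=H$ in (D.1). Then $\mathcal B(Z,H)=T+2Q$ and $Z^\top JH+H^\top JZ=S+2P$. Apply the identity
$$\langle a+b,a+2b\rangle=\tfrac12\|a\|^2+\tfrac12\|a+3b\|^2-\tfrac52\|b\|^2$$
to the first two terms. This gives
$$2\langle\nabla f,H\rangle\ge4\alpha\mathcal E^2-\Big(3\|Q\|_\Omega^2+\frac{5\lambda}4D^4\Big)-\|W\|_2D^2-\zeta\|T\|_F .$$
By (B.1), the bracket is at most $CKD^4\le Cc_0^2\sigma_r^*D^2\le\alpha\mathcal E^2$. Also $\|W\|_2D^2\le\alpha\mathcal E^2$. With (D.3), we obtain
$$2\langle\nabla f,H\rangle\ge\alpha\mathcal E^2-\frac{\zeta^2}{4\alpha}.\tag{D.4}$$

### D.2 Local Smoothness

Let $\|F\|_F=1$, and write $\mathcal B(Z,F)=\mathcal B(Z^*,F)+\mathcal B(H,F)$. The first summand lies in $\mathcal T$ and has Frobenius norm at most $\sqrt{2\sigma_1^*}$. The second has nuclear norm at most $D$. By (B.1) and (D.3),
$$\|\mathcal B(Z,F)\|_w\le2\sqrt{\sigma_1^*}+C\sqrt KD\le C\sqrt{\sigma_1^*},$$
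$$|\langle W,\mathcal B(Z,F)\rangle|\le\sqrt{2\sigma_1^*}\,\zeta+\alpha\sigma_r^*D\le C\sqrt{\sigma_1^*}\,(\zeta+\mathcal E).$$
Moreover, $\|T+Q\|_w\le\mathcal E$, $\|S+P\|_F\le\mathcal E+D^2\le2\mathcal E$ and $\|Z\|_2\le3\sqrt{\sigma_1^*}$. Applying Cauchy–Schwarz in (D.1) gives
$$\|\nabla f\|_F^2\le C\sigma_1^*(\mathcal E^2+\zeta^2).\tag{D.5}$$

### D.3 Convergence Proof

Suppose $\sqrt{\sigma_r^*}\,D_t\le R$, and take $Z=Z_t$. For small $c_0$, the constant in (D.5) satisfies $C\eta\sigma_1^*\le\alpha/2$. Then (D.3)–(D.5) give
$$D_{t+1}^2\le\|H-\eta\nabla f\|_F^2\le D_t^2-\frac{\alpha\eta}2\mathcal E^2+\frac{\eta\zeta^2}{2\alpha}\le\rho D_t^2+\frac{\eta\zeta^2}{2\alpha}.$$
Since $\zeta\le\alpha R$, we get $\sigma_r^*D_{t+1}^2\le\rho R^2+(1-\rho)R^2=R^2$. Induction and (B.2) prove (3). Under (4), each of the three terms of $\varepsilon$ is at most $\sigma\sqrt{s\ell/p}$. ∎

## E Proofs of Corollaries 3.8 and 3.9

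**Corollary 3.8.** Iterating (3) gives $D_t^2\le\rho^tD_0^2+\zeta^2/(\alpha^2\sigma_r^*)$. Inside the ball,
$$\|\Delta\|_F\le\sqrt{2\sigma_1^*}\,D+D^2/2\le2\sqrt{\sigma_1^*}\,D .$$
This proves the displayed bound. The two estimates for $\zeta$ follow from Lemma B.2, the second by Markov's inequality. ∎

**Corollary 3.9.** Put $\gamma=\sqrt{n\ell/m}$, so that $\tau=\sigma_r^*/(\gamma\sqrt N)$. Substitution gives
$$\beta+\varepsilon\le C\gamma\sigma_r^*,\qquad R\ge c\,\sigma_r^*\min\{1,1/(\gamma\sqrt n)\}.$$
The sampling hypothesis makes both $\gamma$ and $\gamma^2\sqrt n$ as small as we wish, and hence also $(\beta+\varepsilon)/R$. So (1) and (2) hold. Also $\tau\ge2\|L^*\|_\infty$, because $\|L^*\|_\infty\le\mu r\sigma_1^*/\sqrt N$.

We use Lemma 5.14 of Tu et al. [2016]. It states that if a rank-$r$ matrix $M$ satisfies $\|M-M^*\|_2\le\sigma_r^*/2$, then its balanced SVD factors satisfy
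$$D^2\le\frac{2}{\sqrt2-1}\,\frac{\|M-M^*\|_F^2}{\sigma_r^*}.$$
Together with Theorem 3.4, this gives $\sqrt{\sigma_r^*}\,D_0\le C\sqrt r\,\beta\le R$. Theorem 3.6 holds for all starts simultaneously, so it applies to this data-dependent one. Finally, $\tau\ge\sigma/\gamma$, so Lemma B.2 gives $\mathbb E\zeta^2\le C\sigma^2n\ell/p$. ∎
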